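# Uniform smoothness and statistical queries: polynomial lower bounds at constant accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a 2-uniformly smooth norm, the sample complexity of mean estimation, linear optimization and large margin classification does not depend on the dimension. We show that statistical query algorithms admit no such bound, whatever dependence on the accuracy is allowed. For every large enough constant $S$, there are norms on $\mathbb R^d$ with smoothness constant $S$ in which these problems require, at constant accuracy, either $\exp(d^{1/S^2})$ queries or estimation complexity $d^{1-O(1/S^2)}$. Conversely, estimation complexity $d^{1-\Omega(1/S^2)}$ suffices for mean estimation in every such norm. The same norms separate large margin classification in smooth Banach spaces from large margin classification with any kernel.

## 1. Introduction

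A *statistical query* (SQ) algorithm sees a distribution only through approximate expectations of bounded functions [15, 9]. The model underlies many noise tolerant, private and distributed learning methods. Its counterpart of the sample size is the *estimation complexity*, the number of samples whose accuracy each answer is required to match.

Feldman, Guzmán and Vempala [10] showed that for mean estimation in $\ell_p$ norms, estimation complexity and sample complexity agree up to logarithmic factors. This gave SQ versions of mirror descent and the Perceptron with at most logarithmic dependence on the dimension. With samples, such guarantees hold in every uniformly smooth norm. Whether this general principle has an SQ counterpart was left open in [10].

Li, Nikolov, Razenshteyn and Waingarten [17] extended the positive result to symmetric norms. They also showed that the rate $\varepsilon^{-2}$, where $\varepsilon$ is the accuracy, fails for the Schatten $p$-norms on $k\times k$ matrices with $p>2$. Their hard instances, however, have $\varepsilon$ of order $k^{-1/p}$. For bounded $p$, that is, for bounded smoothness constant, they do not exclude a dimension-free bound with a larger power of $1/\varepsilon$. In fact such a bound holds (Proposition 5.1).

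Thus the basic question remained: is the estimation complexity bounded in terms of the smoothness and the accuracy alone, perhaps up to a factor $d^{o(1)}$? We show that it is not, and that it can be almost as large as for an arbitrary norm.

### 1.1. Uniformly smooth norms

Let $X=(\mathbb R^d,\|\cdot\|_X)$ have unit ball $B_X$ and dual $X^*$.

**Definition 1.1.** For $S\ge1$, the space $X$ is *$S$-smooth* if
$$
\tfrac12\big(\|y+h\|_X^2+\|y-h\|_X^2\big)\le\|y\|_X^2+S^2\|h\|_X^2\qquad\text{for all }y,h .
$$

For $q\geq2$, both $\ell_q$ and the Schatten $q$-class are $\sqrt{q-1}$-smooth [2]. We consider three problems. In the first two, the input is a distribution on $B_X$ with mean $\mu$.

- *Mean estimation:* find $\hat\mu$ with $\|\hat\mu-\mu\|_X\le\varepsilon$.
- *Linear optimization:* find $w\in B_{X^*}$ with $\langle w,\mu\rangle\ge\|\mu\|_X-\varepsilon$.
- *Learning with margin $\gamma$:* predict $\sigma$ from $z$, given a distribution of $(z,\sigma)\in B_X\times\{\pm1\}$ such that $\sigma\langle w,z\rangle\ge\gamma$ almost surely for some $w\in B_{X^*}$.

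In an $S$-smooth space, the empirical mean of $O(S^2/\varepsilon^2)$ samples solves the first two problems. The Perceptron with potential $\|\cdot\|_X^2$ makes $O(S^2/\gamma^2)$ mistakes in the third (see [11, 20]).

### 1.2. Estimation complexity

The oracle $\mathrm{STAT}(\tau)$ returns the mean of a $[-1,1]$-valued query up to an error $\tau$. Given a $[0,1]$-valued query with mean $p$, the oracle $\mathrm{VSTAT}(n)$ returns $p$ up to an error
$$
\max\Big\{\frac1n,\sqrt{\frac{p(1-p)}n}\Big\}.
$$
The parameter $n$ is the estimation complexity. For $n\ge4$, $\mathrm{VSTAT}(n)$ simulates $\mathrm{STAT}(n^{-1/2})$. Algorithms know the norm and may be adaptive, randomized and computationally unbounded. They must succeed for all valid answers. For every norm, mean estimation is possible with $O(d)$ queries and $n=O(d/\varepsilon^2)$ [10].

### 1.3. Norms glued along a sparse hypergraph

A few statistical queries cannot tell the uniform distribution on a typical edge of a random hypergraph from the uniform distribution on all points. We need a smooth norm, in low dimension, that does tell their means apart.

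Any small family of edges becomes disjoint after a bounded number of points is deleted from each edge. Summing over the resulting sets defines a map into $\ell_q$. No choice of deletions works for all edges at once, but any two choices differ by an operator of bounded norm. Our norm is the maximum over all choices. We prove its smoothness by making the choices online along a martingale.

Several ingredients have precedents. Norms defined by disjoint families go back to James [13]. The bounded difference between two choices is the mechanism behind the uniformly bounded representations of Bożejko and Fendler [5]. Local sparsity separates local from global embeddability in [7], and the closure operation in Lemma 2.3 is of a kind used in proof complexity [1]. Feldman [8] used point-line incidences to give an SQ-hard class with a constant mistake bound, but that example does not provide a smooth norm.

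### 1.4. Main results

The first theorem answers the question above.

**Theorem 1.2 (Lower bound).** *There are numerical constants $C$ and $S_0$ with the following property. For every $S\ge S_0$ and $d\ge d_0(S)$, there is an $S$-smooth norm on $\mathbb R^d$ for which no algorithm making at most $\exp(d^{1/S^2})$ queries to $\mathrm{VSTAT}(d^{1-C/S^2})$ solves any of the following with probability $1/2$:*

i) *mean estimation with accuracy $1/16$;*

ii) *linear optimization with accuracy $1/8$;*

iii) *learning with margin $1/7$ to error $0.49$, with arbitrary hypotheses.*

Each of these problems has sample complexity $O(S^2)$. The second theorem, which rests on classical estimates for Euclidean distortion, shows that the exponent has the correct form.

**Theorem 1.3 (Upper bound).** *In every $S$-smooth norm on $\mathbb R^d$, mean estimation with accuracy $\varepsilon$ is possible with $2d$ queries to*
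$$
\mathrm{STAT}\big(c\,\varepsilon\,S^{-1}d^{-1/2+1/(4S^2)}\big).
$$

Hence, for fixed $S\ge S_0$ and $d\to\infty$, the worst-case estimation complexity of mean estimation in $S$-smooth norms, at accuracy $1/16$ and with polynomially many queries, is
$$
d^{\,1-\Theta(1/S^2)} .
$$

The construction has two further consequences. Halfspaces with constant margin in our norm have margin at most $d^{-1/2+O(1/S^2)}$ under every kernel (Corollary 4.3). Also, a 2-uniformly smooth Banach space need not be uniformly curved in the sense of Pisier [19] (Remark 4.4).

### 1.5. Notation

The letters $c,C,C_0$ denote positive numerical constants. We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|_q$ for the $\ell_q$-norm. A *dyadic martingale* is a finite sequence $Y_j=\sum_{k\le j}\xi_kh_k$, $0\le j\le m$. Here the $\xi_k$ are independent uniform signs and each vector $h_k$ is *predictable*, meaning that it is a function of $\xi_1,\dots,\xi_{k-1}$.

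### 1.6. Organization

Section 2 constructs a smooth norm from a sparse hypergraph. Section 3 verifies the hypotheses for random data. The lower bounds are derived in Section 4, and the upper bounds in Section 5.

## 2. The gluing method

We first state a deterministic criterion for smoothness and then prove it.

### 2.1. Smoothness in the general setup

Let $q\ge2$, let $D\ge20$, $t$ and $M$ be positive integers, and put $\delta=M^{-1/q}$. Assume that
$$
t\ge2500\,D\delta^{-2},\qquad M\ge160\,t^2. \tag{2.1}
$$

Let $\mathcal H$ be a family of $D$-element subsets of $[N]$, called *edges*. For $L\subset\mathcal H$, let $V(L)$ be the union of the edges in $L$. We assume the sparsity condition
$$
|V(L)|\ge(D-3)|L|\qquad\text{whenever }|L|\le M. \tag{2.2}
$$
An *$r$-trimming* of an edge is a subset obtained by deleting at most $r$ points. By (2.2), two edges share at most $6$ points, so a $9$-trimming determines its edge. Since $D>18$, disjoint $9$-trimmings come from different edges.

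Let $v_1,\dots,v_N\in\mathbb R^d$ be Euclidean unit vectors. For $y\in\mathbb R^d$ and $E\subset[N]$, write
$$
y(i)=\langle v_i,y\rangle,\qquad y(E)=\sum_{i\in E}y(i),\qquad y^*(E)=\max_{i\in E}|y(i)| .
$$
Let $\mathcal E$ consist of all singletons and all $15$-trimmings. We assume that every family $\mathcal F$ of at most $t$ pairwise disjoint members of $\mathcal E$ satisfies
$$
\sum_{E\in\mathcal F}\frac{y(E)^2}{|E|}\le64\|y\|_2^2\qquad\text{for all }y. \tag{2.3}
$$

Call a family *admissible* if it consists of at most $M$ pairwise disjoint $9$-trimmings. Define
$$
\|y\|_{\mathcal F}=\Big(\sum_{E\in\mathcal F}|y(E)|^q\Big)^{1/q},\qquad
\|y\|_{\mathcal H}=\max\Big\{\|y\|_2,\ \max_{\mathcal F\text{ admissible}}\|y\|_{\mathcal F}\Big\}.
$$
Then $\|\cdot\|_{\mathcal H}$ is a norm.

**Theorem 2.1.** *Under (2.1)–(2.3), there is a $C_0\sqrt q$-smooth norm $\|\cdot\|_X$ such that*
$$
\|y\|_{\mathcal H}\le\|y\|_X\le\sqrt2\,\|y\|_{\mathcal H}\qquad\text{for all }y.
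$$
*Here $C_0\ge1$ is a numerical constant.*

### 2.2. Proof of Theorem 2.1

We begin with two combinatorial lemmas. Put $e(L)=D|L|-|V(L)|$, so that (2.2) reads $e(L)\le3|L|$.

**Lemma 2.2.** *Any family $L$ of at most $M$ edges has pairwise disjoint $6$-trimmings.*

*Proof.* Let $\deg(i)$ count the edges of $L$ containing $i$. Then
$$
\sum_{i:\deg(i)\ge2}\deg(i)\le2\sum_{i\in V(L)}(\deg(i)-1)=2e(L)\le6|L| .
$$
So some edge has at most $6$ points that lie in other edges of $L$. Delete these points from that edge, and apply induction to the remaining edges. ∎

With three more deletions per edge, the trimmings can be chosen online.

**Lemma 2.3.** *Suppose that sets $R_1,R_2,\ldots\subset\mathcal H$ are requested one after another, with $\sum_j|R_j|<M/4$. There is a deterministic online rule that maintains families $\emptyset=L_0\subset L_1\subset\cdots$ and assigns a permanent $9$-trimming $\omega'$ to each edge $\omega$ when it enters, such that:*

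i) *$R_j\subset L_j$ and $|L_j|<M$;*

ii) *the sets $\omega'$, $\omega\in L_j$, are pairwise disjoint;*

iii) *$\omega'\cap V(L_{j-1})=\emptyset$ for $\omega\in L_j\setminus L_{j-1}$.*

*Proof.* At step $j$, add the missing edges of $R_j$ one at a time. Then, as long as some edge outside the current family has at least $4$ points in its union, add such an edge and call it forced. The result is $L_j$.

Consider a moment at which the current family $L$ has $r$ requested edges and $f$ forced edges, and $|L|\le M$. Adding an edge increases $e(L)$ by the number of its points already covered. Hence $4f\le e(L)\le3(r+f)$, which gives $|L|\le4r<M$. Since edges are added one at a time, the size never reaches $M$. This proves i).

By construction, every edge outside $L_{j-1}$ has at most $3$ points in $V(L_{j-1})$. Apply Lemma 2.2 to $L_j\setminus L_{j-1}$ and delete these points as well. This gives ii) and iii). ∎

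We say that $L\subset\mathcal H$ *resolves $y$ at level $\theta$* if every edge $\omega\notin L$ satisfies
$$
|y(E)|\le\theta+6y^*(E)\quad\text{for all $9$-trimmings $E$ of }\omega, \tag{2.4}
$$
$$
|y(i)|\le\theta\quad\text{for all }i\in\omega\setminus V(L). \tag{2.5}
$$
This property is preserved when $L$ is enlarged. Put $\kappa=\delta/(10\sqrt D)$.

**Lemma 2.4.** *If $\|y\|_2\le6$, then some family $R(y)$ of fewer than $2t$ edges resolves $y$ at level $\delta$. The same family resolves at level $2\delta$ every $\tilde y$ with $\|\tilde y-y\|_2\le\kappa$.*

*Proof.* Suppose that $t$ different edges violate (2.4) with $\theta=\delta$, through trimmings $E_1,\dots,E_t$. By Lemma 2.2, these edges have pairwise disjoint $6$-trimmings $F_1,\dots,F_t$. The sets $E_k\cap F_k$ are pairwise disjoint members of $\mathcal E$, and
$$
|y(E_k\cap F_k)|\ge|y(E_k)|-6y^*(E_k)>\delta .
$$
Then (2.3) gives $t\delta^2/D<64\cdot36$, contradicting (2.1). So fewer than $t$ edges violate (2.4). Applying (2.3) to singletons shows likewise that fewer than $t$ points have $|y(i)|>\delta$.

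Let $R(y)$ consist of the violating edges, together with one edge through each such point that lies in an edge. This proves the first assertion.

For the second, (2.3) gives $|\tilde y(E)-y(E)|\le8\sqrt D\kappa$, and $|\tilde y(i)-y(i)|\le\kappa$. It remains to note that $(8\sqrt D+6)\kappa\le\delta$. ∎

The next lemma replaces the maximum over admissible families by a single family.

**Lemma 2.5.** *Suppose that $L$ resolves $y$ at level $2\delta$, and let $\mathcal F=\{\omega':\omega\in L\}$ be an admissible family of trimmings of its edges. Then*
$$
\|y\|_{\mathcal H}\le\|y\|_{\mathcal F}+162\|y\|_2+2 .
$$

*Proof.* By (2.3), the $t$ largest of the numbers $|y(i)|$ have $\ell_2$-norm at most $8\|y\|_2$. Each of the others is therefore at most $8\|y\|_2/\sqrt t\le\delta\|y\|_2$. Since $\delta M^{1/q}=1$, any $M$ of these numbers have $\ell_q$-norm at most $9\|y\|_2$. By disjointness, every admissible family $\mathcal G$ satisfies
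$$
\Big(\sum_{E\in\mathcal G}y^*(E)^q\Big)^{1/q}\le9\|y\|_2 . \tag{2.6}
$$

Fix an admissible $\mathcal G$, and let $E\in\mathcal G$ be a trimming of $\omega$. If $\omega\in L$, then $E\setminus\omega'$ and $\omega'\setminus E$ have at most $9$ points each, so
$$
|y(E)|\le|y(\omega')|+9y^*(\omega')+9y^*(E).
$$
If $\omega\notin L$, then $|y(E)|\le2\delta+9y^*(E)$ by (2.4). Different members of $\mathcal G$ come from different edges. Taking $\ell_q$-norms and applying (2.6) to both $\mathcal F$ and $\mathcal G$, we get
$$
\|y\|_{\mathcal G}\le\|y\|_{\mathcal F}+162\|y\|_2+2 .
$$
The right-hand side also dominates $\|y\|_2$. ∎

**Proposition 2.6.** *Let $K=5\sqrt q+826$. If a dyadic martingale satisfies $\sum_j\|h_j\|_{\mathcal H}^2\le1$ for all values of the signs, then*
$$
\mathbb P\big(\|Y_m\|_{\mathcal H}>K\big)\le\tfrac18 .
$$

*Proof.* Since $\|\cdot\|_2\le\|\cdot\|_{\mathcal H}$, we have $\mathbb E\|Y_m\|_2^2\le1$. Doob's inequality gives
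$$
\mathbb P\big(\max_j\|Y_j\|_2>5\big)\le\tfrac1{25}. \tag{2.7}
$$

Put $j_0=0$. Let $j_{l+1}$ be the first $j$ with $j_l<j\le m$ and
$$
\|Y_{j-1}-Y_{j_l}\|_2+\|h_j\|_2>\kappa ,
$$
and let $j_{l+1}=\infty$ if there is none. Call the finite times among $j_1,j_2,\dots$ *updates*, and let $J$ be their number. Whether $j$ is an update is predictable. At an update $j_{l+1}$ we have $\kappa<\|Y_{j_{l+1}}-Y_{j_l}\|_2+2\|h_{j_{l+1}}\|_2$. By orthogonality of martingale increments,
$$
\kappa^2\,\mathbb EJ\le2\sum_l\mathbb E\|Y_{j_{l+1}\wedge m}-Y_{j_l\wedge m}\|_2^2+8\,\mathbb E\sum_j\|h_j\|_2^2\le10 .
$$
By (2.1), $\kappa^{-2}\le t/25$. Hence
$$
\mathbb P(J>10t)\le\tfrac1{25}. \tag{2.8}
$$

Now run the rule of Lemma 2.3. If $j$ is one of the first $10t$ updates and $\|Y_{j-1}\|_2\le5$, request
$$
R_j=R(Y_{j-1}+h_j)\cup R(Y_{j-1}-h_j),
$$
using a fixed choice of the families in Lemma 2.4. Otherwise request nothing. Fewer than $40t^2\le M/4$ edges are requested in total. The family $L_j$ and its trimmings are predictable, and $\mathcal F_j=\{\omega':\omega\in L_j\}$ is admissible.

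Define $b_j\in\mathbb R^{\mathcal H}$ by $b_j(\omega)=h_j(\omega')$ for $\omega\in L_j$, and $b_j(\omega)=0$ otherwise. Then $b_j$ is predictable and
$$
\|b_j\|_q=\|h_j\|_{\mathcal F_j}\le\|h_j\|_{\mathcal H}.
$$
Put $Z=\sum_j\xi_jb_j$. The smoothness of $\ell_q$, applied at each step, gives $\mathbb E\|Z\|_q^2\le q-1$. Therefore
$$
\mathbb P\big(\|Z\|_q>5\sqrt q\big)\le\tfrac1{25}. \tag{2.9}
$$

With probability at least $22/25>7/8$, none of the events in (2.7)–(2.9) occurs. Assume this. Then a request is made at every update, so $L_{j_l}\supset R(Y_{j_l})$; for $l=0$ we take $R(0)=\emptyset$. For $j_l\le j<j_{l+1}$ we have $\|Y_j-Y_{j_l}\|_2\le\kappa$. By Lemma 2.4, $L_j$ resolves $Y_j$ at level $2\delta$ for every $j$.

Let $\omega\in L_m$ enter at time $j$. Then
$$
Y_m(\omega')=Z(\omega)+Y_{j-1}(\omega').
$$
Here $\omega\notin L_{j-1}$, and $\omega'$ avoids $V(L_{j-1})$. So (2.4) and (2.5) give $|Y_{j-1}(\omega')|\le2\delta+12\delta$. Consequently $\|Y_m\|_{\mathcal F_m}\le\|Z\|_q+14$. By Lemma 2.5,
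$$
\|Y_m\|_{\mathcal H}\le5\sqrt q+14+162\cdot5+2=K .\qquad∎
$$

We finish with Burkholder's good-$\lambda$ argument [6] and Pisier's renorming [18], which we include for completeness.

*Proof of Theorem 2.1.* Let $(Y_j)$ be any dyadic martingale. Put
$$
s_j^2=\sum_{k\le j}\|h_k\|_{\mathcal H}^2,\qquad G=\max_j\|Y_j\|_{\mathcal H}.
$$
Fix $\lambda>0$ and let $b=\lambda/(K+1)$. Let $\alpha$ and $\beta$ be the first times at which $\|Y_j\|_{\mathcal H}$ exceeds $\lambda$ and $2\lambda$, respectively. Set
$$
W=\sum_j\xi_jh_j\,\mathbf 1\{\alpha<j\le\beta,\ s_j\le b\}.
$$
The indicators are predictable. Conditionally on $\alpha<\infty$ and on the first $\alpha$ signs, Proposition 2.6 applies to $W/b$. If $G>2\lambda$ and $s_m\le b$, then $W=Y_\beta-Y_\alpha$ and $\|Y_\alpha\|_{\mathcal H}\le\lambda+b$, so $\|W\|_{\mathcal H}>Kb$. Thus
$$
\mathbb P(G>2\lambda)\le\tfrac18\,\mathbb P(G>\lambda)+\mathbb P\big((K+1)s_m>\lambda\big).
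$$
Integrating against $2\lambda\,d\lambda$ yields
$$
\mathbb E\|Y_m\|_{\mathcal H}^2\le\mathbb EG^2\le8(K+1)^2\,\mathbb Es_m^2. \tag{2.10}
$$

Let $A=4(K+1)$, and define
$$
U(y)=\sup\big\{\mathbb E\|y+Y_m\|_{\mathcal H}^2-A^2\,\mathbb Es_m^2\big\},
$$
where the supremum runs over all dyadic martingales. The zero martingale and (2.10) give $\|y\|_{\mathcal H}^2\le U(y)\le2\|y\|_{\mathcal H}^2$. The function $U$ is convex, even and homogeneous of degree two. Hence $\|y\|_X=U(y)^{1/2}$ is a norm.

Consider a martingale that takes a first step $\pm h$ and then follows a nearly optimal martingale for $y\pm h$. It shows that
$$
\tfrac12\big(U(y+h)+U(y-h)\big)\le U(y)+A^2\|h\|_{\mathcal H}^2\le U(y)+A^2U(h).
$$
Finally, $A\le C_0\sqrt q$ for a numerical constant $C_0$. ∎

## 3. Random hypergraphs and random vectors

In this section and the next, $q\ge20$ is fixed and $d$ is sufficiently large in terms of $q$. Set
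$$
M=d^3,\quad\delta=d^{-3/q},\quad D=\lceil d^{1-8/q}\rceil,\quad N=\lceil\exp(4d^{1/q})\rceil,\quad t=\lfloor d/\ln N\rfloor .
$$
Since $t$ has order $d^{1-1/q}$ and $D\delta^{-2}$ has order $d^{1-2/q}$, condition (2.1) holds. Note that $N$ grows faster than every power of $d$.

### 3.1. The hypergraph

For a function $\phi$ on $[N]$, let $\bar\phi$ be its average over $[N]$ and $\phi_\omega$ its average over an edge $\omega$. We use two standard tail bounds.

First, if $W$ is a sum of independent $[0,1]$-valued variables, then
$$
\mathbb P(W\ge b)\le2^{-b}\qquad\text{for }b\ge6\,\mathbb EW. \tag{3.1}
$$
Second, if $\phi$ takes values in $[0,1]$ and $\omega$ is a uniform $D$-subset of $[N]$, then
$$
\mathbb P\Big(\big|\sqrt{\phi_\omega}-\sqrt{\bar\phi}\big|\ge u\Big)\le2e^{-Du^2}. \tag{3.2}
$$
This follows from Hoeffding's relative entropy bound for sampling without replacement [12, Theorems 1 and 4], since the binary relative entropy between $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$.

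Part i) below is a version of the familiar fact that random hypergraphs are good samplers (see [22]).

**Lemma 3.1.** *There is a family $\mathcal H$ of $N^2$ edges that satisfies (2.2) and has the following properties.*

i) *For every $\phi:[N]\to[0,1]$, all but a fraction $N^{-1/2}$ of the edges satisfy*
$$
\big|\sqrt{\phi_\omega}-\sqrt{\bar\phi}\big|\le\eta:=3\sqrt{\ln N/D}.
$$

ii) *For every $\phi:[N]\to\mathbb R$,*
$$
\frac1{N^2}\sum_\omega(\phi_\omega-\bar\phi)^2\le\frac{25}D\cdot\frac1N\sum_i\phi(i)^2 .
$$

iii) *Every point lies in at most $100DN$ edges.*

*Proof.* Draw $N^2$ independent uniform $D$-subsets.

To check (2.2), fix $j\le M$ of them and expose their points one at a time. Each point falls in an earlier edge with conditional probability at most $2MD/N$. The probability that this happens at least $3j$ times is at most $(2M^2D^2/N)^{3j}\le N^{-9j/4}$. There are at most $N^{2j}$ choices of edges. So (2.2) fails with probability at most $\sum_{j\ge1}N^{-j/4}=o(1)$. When (2.2) holds, the edges are distinct.

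For i), round $\phi$ down to multiples of $1/D$. This changes each square root by at most $D^{-1/2}$. For a fixed rounded function, (3.2) shows that the expected number of edges with deviation at least $\sqrt{\ln N/D}$ is at most $2N$. By (3.1), this number reaches $N^{3/2}$ with probability at most $2^{-N^{3/2}}$. A union bound over the $(D+1)^N$ rounded functions proves i).

For ii), we may assume that $\bar\phi=0$ and $\sum_i\phi(i)^2=N$. The variables $D\phi_\omega^2/N$ lie in $[0,1]$ and have mean at most $1/N$. By (3.1), $N^{-2}\sum_\omega\phi_\omega^2\le6/D$ except with probability $2^{-6N}$. Take a union bound over a $1/2$-net of the unit sphere, of size at most $5^N$. Passing from the net to the sphere multiplies the bound by at most $4$.

Finally, apply ii) to the indicator of a point $i$. This gives $\deg(i)(2D)^{-2}N^{-2}\le25/(DN)$, which is iii). ∎

### 3.2. The vectors

Fix this hypergraph, and write $a_E=\sum_{i\in E}v_i$. Condition (2.3) is an upper restricted isometry estimate, and we verify it by the usual net argument [3].

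**Lemma 3.2.** *There are unit vectors $v_1,\dots,v_N\in\mathbb R^d$ that satisfy (2.3) and*
$$
\big|\langle a_E,v_i\rangle-\mathbf 1\{i\in E\}\big|\le\delta\qquad\text{for all }E\in\mathcal E,\ i\in[N]. \tag{3.3}
$$

*Proof.* Choose the $v_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. We have $|\mathcal E|\le N+N^2(D+1)^{15}<N^3$. So there are at most $N^{3t}\le e^{3d}$ families $\mathcal F$ in (2.3).

Fix one of them, together with unit vectors $y\in\mathbb R^d$ and $u\in\mathbb R^{\mathcal F}$. By disjointness,
$$
\sum_{E\in\mathcal F}u_E\,\frac{y(E)}{\sqrt{|E|}}
$$
is a Rademacher sum of variance $1/d$. It exceeds $4$ with probability at most $e^{-8d}$. Take $1/4$-nets of both spheres, with at most $9^{2d}$ pairs in total. The supremum over the spheres is at most twice the maximum over the nets. Hence (2.3) fails with probability at most $e^{3d}9^{2d}e^{-8d}=o(1)$.

Conditionally on $v_i$, the difference in (3.3) is a Rademacher sum of variance at most $D/d$. Its absolute value exceeds $\delta$ with probability at most $2\exp(-d^{2/q}/4)$. There are at most $N^4\le\exp(20d^{1/q})$ pairs $(E,i)$, so a union bound applies. ∎

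**Corollary 3.3.** *There are a $C_0\sqrt q$-smooth space $X=(\mathbb R^d,\|\cdot\|_X)$ and points $z_1,\dots,z_N\in B_X$ such that, for every edge $\omega$ and every $i$,*
$$
a_\omega\in B_{X^*},\qquad\Big|\langle a_\omega,z_i\rangle-\tfrac13\mathbf 1\{i\in\omega\}\Big|\le\tfrac\delta3 .
$$

*Proof.* Take $X$ from Theorem 2.1, and let $z_i=v_i/3$. At most one member of an admissible family contains $i$. So (3.3) gives $\|v_i\|_{\mathcal H}\le1+\delta M^{1/q}=2$, and hence $\|z_i\|_X\le1$. Since $\{\omega\}$ is admissible, $|\langle a_\omega,y\rangle|\le\|y\|_X$ for all $y$. The last assertion is (3.3). ∎

## 4. Lower bounds via sampling

### 4.1. Statistical queries

Let $X$ be the space of Corollary 3.3. For a pair of edges $\boldsymbol\omega=(\omega_+,\omega_-)$, let $P_{\boldsymbol\omega}$ be the law of $(z_i,\sigma)$, where $\sigma$ is a uniform sign and $i$ is uniform in $\omega_\sigma$. If the two edges are disjoint, then $w=(a_{\omega_+}-a_{\omega_-})/2$ lies in $B_{X^*}$ and
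$$
\sigma\langle w,z\rangle\ge\frac{1-2\delta}6\ge\frac17\qquad P_{\boldsymbol\omega}\text{-almost surely}. \tag{4.1}
$$
By Lemma 3.1 iii), two independent uniform edges intersect with probability at most $100D^2/N$.

As usual [15, 9], we answer queries from a reference distribution. Treating VSTAT through square roots follows [8].

**Theorem 4.1.** *Let $n=d^{1-10/q}$. Suppose that an algorithm makes at most $Q=\exp(d^{1/q})$ queries to $\mathrm{VSTAT}(n)$ and outputs a function $g:B_X\to[-1,1]$. Then there are a disjoint pair $\boldsymbol\omega$ and a valid oracle for $P_{\boldsymbol\omega}$ such that, with probability $1-o(1)$,*
$$
\mathbb E_{P_{\boldsymbol\omega}}[\sigma g(z)]\le n^{-1/2}.
$$

*Proof.* Let $P_0$ be the law of $(z_i,\sigma)$ with $i\in[N]$ and $\sigma$ independent and uniform. Choose $\omega_+$ and $\omega_-$ independently and uniformly from $\mathcal H$.

Fix a $[0,1]$-valued query $\psi$, and let $p$ and $p_0$ be its means under $P_{\boldsymbol\omega}$ and $P_0$. Apply Lemma 3.1 i) to the four functions $i\mapsto\psi(z_i,\pm1)$ and $i\mapsto1-\psi(z_i,\pm1)$. By the triangle inequality in $\mathbb R^2$, with probability at least $1-4N^{-1/2}$,
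$$
|\sqrt p-\sqrt{p_0}|\le\eta,\qquad|\sqrt{1-p}-\sqrt{1-p_0}|\le\eta .
$$
Our parameters satisfy $\eta\le1/(4\sqrt n)$. On this event, therefore,
$$
|p-p_0|\le2\eta\sqrt{\min\{p,1-p\}}+\eta^2\le\max\Big\{\frac1n,\sqrt{\frac{p(1-p)}n}\Big\}. \tag{4.2}
$$

Let the oracle return $p_0$ whenever this is a valid answer, and $p$ otherwise. Fix the random seed of the algorithm, and run it with the exact means under $P_0$. Its queries and its output $g$ in this run do not depend on $\boldsymbol\omega$. Append the query $(1+\sigma g(z))/2$, for which $p_0=1/2$.

Except with probability $4(Q+1)N^{-1/2}=o(1)$, all these queries satisfy (4.2). In that case the actual run coincides with the reference run, and the last query gives $\mathbb E[\sigma g(z)]\le n^{-1/2}$.

The pair is disjoint with probability $1-o(1)$. Averaging over the seed and over disjoint pairs yields a pair with the stated property. ∎

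*Proof of Theorem 1.2.* Let $S_0=C_0\sqrt{20}$, $C=10C_0^2$ and $q=(S/C_0)^2$. Then $X$ is $S$-smooth, $n=d^{1-C/S^2}\ge\sqrt d$, and $Q\ge\exp(d^{1/S^2})$.

By (4.1), the distributions in Theorem 4.1 have margin $1/7$. A classifier with error at most $0.49$ has correlation at least $0.02>n^{-1/2}$ with the label. This proves iii).

For ii), use the law of $\sigma z$ as the input. Its queries are queries to $P_{\boldsymbol\omega}$, and its mean satisfies $\|\mu\|_X\ge1/7$ by (4.1). A solution $\hat w$ with accuracy $1/8$ gives a function $g=\langle\hat w,\cdot\rangle$ with
$$
\mathbb E[\sigma g(z)]=\langle\hat w,\mu\rangle\ge\tfrac1{56}>n^{-1/2}.
$$

For i), if $\|\hat\mu-\mu\|_X\le1/16$, then a norming functional of $\hat\mu$ solves ii). ∎

**Remark 4.2.** For $\varepsilon\le1/16$, replace an input distribution $P$ by the mixture of $P$ with weight $16\varepsilon$ and the point mass at $0$. The oracle $\mathrm{STAT}(n^{-1/2})$ for $P$ simulates $\mathrm{STAT}(16\varepsilon n^{-1/2})$ for the mixture. Together with Theorem 1.3, this shows that the worst-case STAT tolerance is $\varepsilon\,d^{-1/2+\Theta(1/S^2)}$ at every accuracy $\varepsilon\le1/16$.

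### 4.2. Kernels

The halfspaces with margin $1/7$ in $X$ are learnable with $O(q)$ mistakes. No Euclidean margin accounts for this, even after a nonlinear feature map.

**Corollary 4.3.** *Let $\Phi$ map $B_X$ into the unit ball of a Hilbert space, and let $\gamma>0$. Suppose that for every $w\in B_{X^*}$ there is a vector $u$ of norm at most one such that*
$$
\operatorname{sign}(\langle w,z\rangle)\,\langle u,\Phi(z)\rangle\ge\gamma\qquad\text{whenever }z\in B_X,\ |\langle w,z\rangle|\ge\tfrac17 .
$$
*Then $\gamma\le5d^{-1/2+4/q}$.*

*Proof.* Let $\Phi_\omega$ be the average of $\Phi(z_i)$ over $i\in\omega$. By (4.1), $\|\Phi_{\omega_+}-\Phi_{\omega_-}\|\ge2\gamma$ for disjoint edges, and at least half of all pairs are disjoint. On the other hand, Lemma 3.1 ii), applied to each coordinate, gives
$$
\mathbb E\|\Phi_{\omega_+}-\Phi_{\omega_-}\|^2\le50/D
$$
for independent uniform edges. Hence $2\gamma^2\le50/D$. ∎

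**Remark 4.4.** Following Pisier [19], let $\Delta_Y(\varepsilon)$ be the supremum of the norms on $Y$-valued $L_2$ of the operators that are contractive on $L_1$ and $L_\infty$ and have norm at most $\varepsilon$ on scalar $L_2$. The Banach space $Y$ is *uniformly curved* if $\Delta_Y(\varepsilon)\to0$ as $\varepsilon\to0$. Spaces obtained by complex interpolation with a Hilbert space have this property.

For fixed $q$, let $Y$ be the $\ell_2$-sum of our spaces over all large $d$. It is $C_0\sqrt q$-smooth. Consider $T\phi=(\phi_\omega-\bar\phi)_\omega$, with uniform probability measures on $[N]$ and $\mathcal H$. By Lemma 3.1, its norms on $L_1$, $L_\infty$ and $L_2$ are at most $101$, $2$ and $5/\sqrt D$. For $f(i)=z_i$, however, Corollary 3.3 gives
$$
\langle a_\omega,Tf(\omega)\rangle\ge\tfrac13(1-2\delta-D/N)\ge\tfrac14
$$
for every $\omega$. Thus $\Delta_Y(\varepsilon)\ge1/404$ for all $\varepsilon>0$. We are not aware of an earlier uniformly smooth space that is not uniformly curved.

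## 5. Upper bounds

We use the following result of [10]. The mean of a distribution on the Euclidean unit ball of $\mathbb R^k$ can be estimated within $\varepsilon$ in Euclidean norm with $2k$ queries to $\mathrm{STAT}(c\varepsilon)$.

### 5.1. General smooth norms

Let $T_2(X)$ and $C_2(X)$ be the best constants such that
$$
C_2(X)^{-2}\sum_j\|x_j\|_X^2\le\mathbb E\Big\|\sum_jg_jx_j\Big\|_X^2\le T_2(X)^2\sum_j\|x_j\|_X^2
$$
for all finite sequences, where the $g_j$ are independent standard Gaussians. By Kwapień's theorem [16], there is a Euclidean norm $|\cdot|$ with
$$
|x|\le\|x\|_X\le T_2(X)C_2(X)|x| .
$$
By a theorem of Tomczak-Jaegermann [21], if $\dim X=d$, then sequences of length $d$ determine $C_2(X)$ up to a numerical factor.

*Proof of Theorem 1.3.* Conditioning on the $|g_j|$ and using smoothness gives $T_2(X)\le S$.

Let $u=S^{-2}$, and let $\xi$ be a uniform sign. Write $y=uy+(1-u)y$. The triangle inequality, smoothness and the Cauchy–Schwarz inequality give
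$$
\big(\mathbb E\|x+\xi y\|_X^2\big)^{1/2}\le\big(\|x\|_X^2+u\|y\|_X^2\big)^{1/2}+(1-u)\|y\|_X\le\sqrt{2-u}\,\big(\|x\|_X^2+\|y\|_X^2\big)^{1/2}.
$$
Applying this to $x+y$ and $x-y$, we obtain
$$
\|x\|_X^2+\|y\|_X^2\le(2-u)\,\mathbb E\|x+\xi y\|_X^2 .
$$
By induction on $k$, any $2^k$ independent symmetric random vectors $Z_j$ satisfy
$$
\sum_j\mathbb E\|Z_j\|_X^2\le(2-u)^k\,\mathbb E\Big\|\sum_jZ_j\Big\|_X^2 .
$$
Choose $d\le2^k<2d$ and note that $2-u\le2^{1-u/2}$. It follows that $C_2(X)\le Cd^{1/2-u/4}$.

The input distribution is supported on the unit ball of $|\cdot|$. It suffices to estimate its mean in that norm within $\varepsilon/(CSd^{1/2-u/4})$. ∎

### 5.2. Schatten classes

Finally, we show that the smooth examples of [17] cannot yield Theorem 1.2. Let $\mathcal S_p$ denote the Schatten $p$-class.

**Proposition 5.1.** *Let $2<p<\infty$, $0<\varepsilon<1$, and let $X$ be $\mathcal S_p$ on $k\times k$ matrices, so that $d=k^2$. Mean estimation with accuracy $\varepsilon$ is possible with $O_{p,\varepsilon}(d)$ queries to $\mathrm{STAT}(c(\varepsilon/4)^{p/2})$.*

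*Proof.* Inside each query, round the input to an $\varepsilon/2$-net $\mathcal N\subset B_X$ with $|\mathcal N|\le(5/\varepsilon)^d$. Let $P$ be the rounded distribution.

For $x\in\mathcal N$ with singular value decomposition $\sum_js_ju_jw_j^\top$, $s_j>0$, put
$$
x(\zeta)=\sum_js_j^{p\zeta/2}u_jw_j^\top,\qquad0\le\operatorname{Re}\zeta\le1 .
$$
Then $x(2/p)=x$. The operator norm is at most one on the left boundary of the strip, and the $\mathcal S_2$-norm is at most one on the right boundary.

Let $\lambda$ be the normalized harmonic measure of the right boundary seen from $2/p$. Let $\Phi(x)$ be the restriction of $x(\cdot)$ to that boundary. It lies in the unit ball of the Hilbert space $L_2(\lambda;\mathcal S_2)$. The three lines inequality for $[\mathcal S_\infty,\mathcal S_2]_{2/p}=\mathcal S_p$ [4, Lemma 4.3.2], together with Jensen's inequality, gives
$$
\|\mathbb E_Px-\mathbb E_{P'}x\|_X\le2\,\|\mathbb E_P\Phi-\mathbb E_{P'}\Phi\|^{2/p} \tag{5.1}
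$$
for every distribution $P'$ on $\mathcal N$.

Put $\beta=(\varepsilon/4)^{p/2}$. By the Johnson–Lindenstrauss lemma [14], there are vectors $\Psi(x)$ in dimension $O(\beta^{-4}\ln|\mathcal N|)$ whose inner products differ from the real inner products of the $\Phi(x)$ by at most $\beta^2/8$. In particular, $\|\Psi(x)\|_2\le2$.

Estimate $\mathbb E_P\Psi$ within $\beta/4$, and choose any $P'$ on $\mathcal N$ whose $\Psi$-mean is within $\beta/4$ of the estimate. Then
$$
\|\mathbb E_P\Phi-\mathbb E_{P'}\Phi\|^2\le\beta^2/4+4\cdot\beta^2/8\le\beta^2 .
$$
By (5.1), the mean of $P'$ is within $\varepsilon/2$ of the mean of $P$, and hence within $\varepsilon$ of the true mean. ∎

Let us compare the two families at a fixed accuracy and a fixed large smoothness constant. The Schatten classes have bounded estimation complexity, whereas the norms of Corollary 3.3 come within a factor $d^{O(1/S^2)}$ of the bound for arbitrary norms. Our norms are obtained by a random construction, and the constant $S_0$ is large. The argument does not determine the constant in the exponent $1-\Theta(1/S^2)$, and it does not cover $1<S<S_0$.

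## References

[1] M. Alekhnovich and A. Razborov, Lower bounds for polynomial calculus: non-binomial case, FOCS 2001.

[2] K. Ball, E. Carlen and E. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* 115 (1994).

[3] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.* 28 (2008).

[4] J. Bergh and J. Löfström, *Interpolation Spaces*, Springer, 1976.

[5] M. Bożejko and G. Fendler, Herz–Schur multipliers and uniformly bounded representations of discrete groups, *Arch. Math.* 57 (1991).

[6] D. Burkholder, Distribution function inequalities for martingales, *Ann. Probab.* 1 (1973).

[7] M. Charikar, K. Makarychev and Y. Makarychev, Local global tradeoffs in metric embeddings, *SIAM J. Comput.* 39 (2010).

[8] V. Feldman, A general characterization of the statistical query complexity, COLT 2017; arXiv:1608.02198.

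[9] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao, Statistical algorithms and a lower bound for detecting planted cliques, *J. ACM* 64 (2017).

[10] V. Feldman, C. Guzmán and S. Vempala, Statistical query algorithms for mean vector estimation and stochastic convex optimization, SODA 2017; arXiv:1512.09170.

[11] A. Grove, N. Littlestone and D. Schuurmans, General convergence results for linear discriminant updates, *Mach. Learn.* 43 (2001).

[12] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).

[13] R. C. James, A separable somewhat reflexive Banach space with nonseparable dual, *Bull. Amer. Math. Soc.* 80 (1974).

[14] W. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* 26 (1984).

[15] M. Kearns, Efficient noise-tolerant learning from statistical queries, *J. ACM* 45 (1998).

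[16] S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, *Studia Math.* 44 (1972).

[17] J. Li, A. Nikolov, I. Razenshteyn and E. Waingarten, On mean estimation for general norms with statistical queries, COLT 2019; arXiv:1902.02459.

[18] G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.* 20 (1975).

[19] G. Pisier, Complex interpolation between Hilbert, Banach and operator spaces, *Mem. Amer. Math. Soc.* 208 (2010).

[20] N. Srebro, K. Sridharan and A. Tewari, On the universality of online mirror descent, NIPS 2011; arXiv:1107.4080.

[21] N. Tomczak-Jaegermann, Computing 2-summing norm with few vectors, *Ark. Mat.* 17 (1979).

[22] D. Zuckerman, Randomness-optimal oblivious sampling, *Random Structures Algorithms* 11 (1997).
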